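# One Pass Beats Convergence: Exact Limits of EM and Mean-Field Inference for Crowdsourced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to aggregate crowdsourced labels is to start from the majority vote, and then alternate between scoring the workers and taking a weighted vote. Dawid-Skene EM and mean-field variational inference are the best-known examples. In this paper, we determine what this whole family can achieve when each worker provides a fixed number $L\ge2$ of labels. First, its best error exponent is the value of an isotonic regression. This value is strictly below the Bayes optimum, however many iterations are run. Second, on a $\mathrm{Beta}(\alpha,\beta)$ crowd no member of the family has a better exponent than majority voting if and only if $\lfloor(L-1)^2/4\rfloor\le\alpha\beta$. Third, in the online setting there is a sharp condition under which these methods are inconsistent, whatever the batch sampling policy. In contrast, we prove that a single streaming pass of mean-field updates converges to the ground truth on Beta crowds, and that one variant attains the optimal exponent.

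## 1 Introduction

Crowdsourcing turns many cheap and unreliable labels into a few reliable ones. Since Dawid and Skene (1979), the usual way of doing so has been a loop. We start from the majority vote, score each worker by her agreement with the current predictions, and vote again with weights that grow with the scores. Expectation-maximisation (EM), mean-field variational inference (Liu et al., 2012) and iterative weighted majority voting (Li and Yu, 2014) all have this form.

Reweighting is well understood when each worker provides many labels. The accuracies of the workers can then be estimated consistently, and one weighted vote attains the optimal error exponent (Gao et al., 2016; Zhang et al., 2016). When each worker provides only a few labels, there are guarantees for message passing (Karger et al., 2014; Ok et al., 2016). To our knowledge, however, the exponent of the loop itself is unknown.

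At the same time, Manino et al. (2019) report a puzzling experiment. Their algorithm, Streaming Bayesian Inference for Crowdsourcing (SBIC), makes one pass of mean-field updates as a cheap substitute for iterating them to convergence. Yet it is the converged algorithms that fall behind as the budget grows, under both uniform and adaptive sampling. The authors attribute this to biased estimates of the workers. They do not analyse the bias, and their bounds for SBIC assume that its predictions converge to the ground truth.

In this paper, we prove that the gap is real and that no choice of weights removes it. Our contributions are the following:

- We compute the exact exponent of the loop for a given weight function, and the best exponent over all of them. The latter is never Bayes-optimal.
- We find the exact number of labels per worker below which the loop cannot improve on the exponent of majority voting.
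- We give a sharp condition under which the online version of the loop has an error floor for every batch sampling policy, uncertainty sampling included.
- We prove the exponents proposed for Fast SBIC without assuming convergence, and show that a simple one-pass variant is optimal.

In Section 2 we introduce the model and review earlier work. In Section 3 we define the algorithms. In Section 4 we state our results, and in Section 5 we evaluate them numerically. In Section 6 we conclude. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 The one-coin Dawid-Skene model

There are $M$ tasks with independent uniform classes $y_i\in\{\pm1\}$. Each worker $j$ labels a set $M_j$ of $L\ge2$ distinct tasks in one session. Her labels $x_{ij}$ are correct independently with probability $p_j$. The $p_j$ are independent draws from a *crowd* distribution with mean $\bar p>1/2$, positive variance, and positive mass on $(0,1)$. Our main example is $\mathrm{Beta}(\alpha,\beta)$ with $\alpha>\beta$. We write $N_i$ for the set of workers on task $i$, and $R$ for the average number of labels per task.

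The *record* of a label $x_{ij}$ is the pair $(e,k)$. Here $e=x_{ij}y_i$ says whether the label is correct, and $k$ counts the correct labels of worker $j$ on her other $L-1$ tasks. The law $\nu$ of a record is given by

$$a_k=\nu(+1,k)=\binom{L-1}{k}\mathbb E\big[p^{k+1}(1-p)^{L-1-k}\big],\qquad b_k=\nu(-1,k)=\binom{L-1}{k}\mathbb E\big[p^{k}(1-p)^{L-k}\big].$$

Our algorithms keep a number $z_i$ for each task and predict its sign. We write $Z_i=y_iz_i$, so that a negative value is an error. We let $M\to\infty$ first, along multiples of $L$, and then $R\to\infty$.

Let $P^-(R)$ be the limit inferior of the expected fraction of tasks with $Z_i<0$. Let $P^+(R)$ be the limit superior of the expected fraction with $Z_i\le0$. The *exponent* of an algorithm is at most $E$ if $P^-(R)\ge\exp(-RE-o(R))$. It is at least $E$ if $P^+(R)\le\exp(-RE+o(R))$.

### 2.2 Sampling the data

We collect the data in rounds. In each round a policy selects a *pool* of tasks whose size is a multiple of $L$. The pool is split uniformly at random into ordered $L$-tuples, and each tuple goes to a new worker.

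A *batch policy* has two parameters, $\rho\in(0,1]$ and $R_0$. Its first $R_0$ pools, the *warm-up*, contain all the tasks. Later pools contain at least $\rho M$ tasks and may depend on the past in any way. Two cases are of special interest.

**Uniform Sampling (UNI).** Every pool contains all the tasks. This is the round-robin policy with random tie-breaking.

**Uncertainty Sampling (US).** After the warm-up, the pool contains the $\rho M$ tasks with the smallest $|z_i|$, rounded up to a multiple of $L$. This is a batch version of the policy studied by Manino et al. (2018, 2019).

### 2.3 Aggregating the data

We use three benchmarks:

$$F_{maj}=2\sqrt{\bar p(1-\bar p)},\qquad F_{sorted}=2\sum_k\sqrt{a_kb_k},\qquad G_{sorted}=\sum_k(a_k-b_k)\log\frac{a_k}{b_k}.$$

By Cramér's theorem, majority voting (MAJ) has exponent $-\log F_{maj}$ under UNI.

The other two constants come from a standard oracle argument. If all classes except $y_i$ are revealed, each label on task $i$ adds $e\log(a_k/b_k)$ to the log-odds of the true class. By Chernoff's theorem, no algorithm has an exponent above $-\log F_{sorted}$ under UNI. Under any policy, flipping $y_i$ moves the law of the data by a Kullback-Leibler (KL) divergence of $G_{sorted}\mathbb E[|N_i|\mid y]$. The Bretagnolle-Huber and Jensen inequalities then show that the error is at least $\frac14\exp(-RG_{sorted})$.

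For Beta crowds, $F_{sorted}$ and $G_{sorted}$ are the constants introduced by Manino et al. (2019). As they do, we write $F_{fast}$ and $G_{fast}$ for the averages of these constants over the workloads $1,\dots,L$.

Several earlier results are close to ours. Ok et al. (2016) prove that belief propagation is optimal for large $R$, so the oracle is a fair benchmark. Li and Yu (2014) bound the error of one reweighting step. Gao and Zhou (2013) show that MAJ can beat EM when the model is misspecified. In our setting, the model is correct and the crowd may even be known.

The mechanism we study, an estimate that feeds back on itself, is familiar elsewhere. It destabilises mean-field inference in topic models (Ghorbani et al., 2019) and freezes Lloyd's algorithm in high dimensions (Lederman et al., 2026). The usual remedy is to leave one observation out, as in Hartigan's algorithm and in belief propagation. What we add is the exact cost of this feedback for a whole family of algorithms.

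## 3 The algorithms

### 3.1 Reweighting rules

A *link* is a nondecreasing function $g:\mathbb R\to[0,1]$ with $g(z)+g(-z)=1$ and $g(z)\to1$ as $z\to\infty$. The main example is $\mathrm{sig}(z)=1/(1+\exp(-z))$. Given a link and a *weight function* $w:[0,L]\to\mathbb R$, an *update* of task $i$ is

$$z_i\leftarrow\sum_{j\in N_i}x_{ij}\,w(s_j),\qquad\text{where}\qquad s_j=\sum_{i'\in M_j}g(x_{i'j}z_{i'}).\tag{1}$$

Note that the score $s_j$ includes the label that is being weighted. Suppose that all the other tasks are confidently correct. A label with record $(e,k)$ then contributes $\xi_+^w$ to $Z_i$ if task $i$ is confidently correct, and $\xi_-^w$ if it is confidently wrong, where

$$\xi_+^w(e,k)=\begin{cases}w(k+1)&e=+1\\-w(k)&e=-1\end{cases}\qquad\qquad\xi_-^w(e,k)=\begin{cases}w(k)&e=+1\\-w(k+1)&e=-1.\end{cases}$$

We call $w$ *admissible* if it is continuous and nondecreasing, $w(L)>0$, and $\mathbb E_\nu\xi_+^w>0$. The last condition says that a typical correct prediction is stable.

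**Definition 1.** A *reweighting rule* has a link $g$, a constant $c_0>0$, and a set $\mathcal W$ of admissible weight functions that is compact in the uniform norm. These do not depend on $M$ or $R$. The rule starts from $z_i=c_0\sum_{j\in N_i}x_{ij}$ and performs any finite number of steps. In each step it updates some set of tasks by (1), using some $w\in\mathcal W$. The number of steps, the sets and the weight functions may depend on the data in any way.

In the *offline* setting, the rule starts after all the data is collected. In the *online* setting, it starts after the warm-up and keeps updating its current state between rounds.

With an assumed prior $\mathrm{Beta}(\alpha',\beta')$, $\alpha'>\beta'$, the common algorithms are the following. Here $\psi$ is the digamma function.

| Algorithm | Link | $w(s)$ |
|---|---|---|
| EM, with $\beta'>1$ | sig | $\log\frac{\alpha'-1+s}{\beta'-1+L-s}$ |
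| Mean field | sig | $\psi(\alpha'+s)-\psi(\beta'+L-s)$ |
| Approximate mean field (AMF) | sig | $\log\frac{\alpha'+s}{\beta'+L-s}$ |
| Iterative weighted majority | step | $2s/L-1$ |

All four are admissible on every Beta crowd with $\alpha>\beta$. Indeed, $\mathbb E_\nu\xi_+^w=\mathbb E[(2s/L-1)w(s)]$, where $s$ is a worker's number of correct labels. A value $s>L/2$ is more likely than $L-s$, and it satisfies $w(s)\ge|w(L-s)|$. Definition 1 also covers variants that learn the prior within a compact range.

### 3.2 Streaming rules

For a $\mathrm{Beta}(\alpha,\beta)$ crowd, let

$$W_h(s)=\log\frac{\alpha+s}{\beta+h-s},\qquad 0\le s\le h\le L-1.$$

Both of the following algorithms start from $z_i=0$ and process each label once.

**Fast SBIC** (Manino et al., 2019). Process the labels of worker $j$ in order. If $x_{ij}$ is preceded by $h$ of her labels, let $s$ be the sum of $\mathrm{sig}(x_{i'j}z_{i'})$ over those $h$ labels, at the current values of $z$. Add $x_{ij}W_h(s)$ to $z_i$.

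**Session SBIC.** When worker $j$ finishes, update her $L$ tasks simultaneously. For task $i$, let $s$ be the sum of $\mathrm{sig}(x_{i'j}z_{i'})$ over her other $L-1$ labels. Add $x_{ij}W_{L-1}(s)$ to $z_i$.

The second variant takes constant time per label. Up to the range of the sum, both use the same weights as AMF.

## 4 Theoretical analysis

We begin with the offline setting. Define

$$Q(w)=\mathbb E_\nu\exp(-\xi_-^w)=\sum_{k=0}^{L-1}\Big[a_k\exp(-w(k))+b_k\exp(w(k+1))\Big],\qquad F_{iso}=\min_{w(0)\le\dots\le w(L)}Q(w).$$

This is an isotonic regression, which can be solved by pooling adjacent violators (Barlow et al., 1972). Let $w^*$ be the minimiser, interpolated linearly.

**Theorem 1.** *Consider the offline setting under UNI.*

*(a) Every reweighting rule has exponent at most $-\log F_{iso}$.*

*(b) The function $w^*$ is admissible. Every rule with $\mathcal W=\{w^*\}$ that updates each task at least once has exponent $-\log F_{iso}$.*

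*(c) Every rule with $\mathcal W=\{w\}$ and $w(L-1)>0$ that updates each task at least once has exponent*

$$E(w)=\min\Big\{\mathrm{KL}(\lambda\|\nu):\ \mathbb E_\lambda\xi_+^w\le0,\ \text{ or both }\ \mathbb E_\lambda e\le0\ \text{ and }\ \mathbb E_\lambda\xi_-^w\le0\Big\},$$

*where $\lambda$ ranges over distributions on records.*

The two alternatives in (c) are the two ways of making an error. Either the update rejects a correct prediction, or MAJ is wrong and the update confirms it. The formula does not depend on the link or on the number of iterations, so everything after the first iteration leaves the exponent unchanged.

The main difficulty is that the iterations are unbounded, and errors could spread through the data. We show that all but a fraction $\exp(-cR^2)$ of the tasks behave as if the other tasks were correct.

Next, we compare $F_{iso}$ with the benchmarks.

**Theorem 2.** *For every crowd and every $L\ge2$,*

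$$F_{sorted}<F_{iso}\le F_{maj}.$$

*Moreover, $F_{iso}=F_{maj}$ if and only if*

$$\nu(k\ge t\mid e=+1)\le\nu(k+1\ge t\mid e=-1)\qquad\text{for }t=1,\dots,L-1.\tag{2}$$

*This holds for every crowd when $L=2$. For a $\mathrm{Beta}(\alpha,\beta)$ crowd, it holds if and only if*

$$\big\lfloor(L-1)^2/4\big\rfloor\le\alpha\beta.$$

To see why (2) matters, take a task that MAJ gets wrong. The workers who labelled it correctly tend to have more correct labels elsewhere. However, those who labelled it wrongly receive one extra point for agreeing with the current prediction. When that point outweighs the difference in the sense of stochastic dominance, every increasing weight function favours the wrong side.

In the online setting the same bias can be permanent. Define the drift of a wrong prediction as

$$D(w)=\mathbb E_\nu\xi_-^w=\sum_{k=0}^{L-1}\big[a_kw(k)-b_kw(k+1)\big].$$

**Theorem 3.** *Consider a reweighting rule in the online setting.*

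*(a) Suppose that $D(w)<0$ for all $w\in\mathcal W$, and fix $\rho$. For all large $R_0$, every batch policy and every budget $R\ge R_0$,*

$$P^-(R)\ge\exp\big(R_0\log F_{iso}-o(R_0)\big),$$

*where the $o(R_0)$ term depends on neither the policy nor $R$.*

*(b) Suppose that $D(w)>0$ for all $w\in\mathcal W$, and that each task is updated after the last round. Under UNI, for every large fixed $R_0$, we have $P^+(R)\to0$ as $R\to\infty$.*

In case (a) the error does not vanish as the budget grows. To exponential order, it never falls below what the best rule obtains from the warm-up labels alone.

The streaming rules behave differently. The next two theorems establish the rates proposed by Manino et al. (2019), for our sampling policies and with no assumption on convergence.

**Theorem 4.** *For a $\mathrm{Beta}(\alpha,\beta)$ crowd with $\alpha>\beta$ under UNI, Fast SBIC has exponent $-\log F_{fast}$ and Session SBIC has the optimal exponent $-\log F_{sorted}$. More precisely, $P^+(R)=O(F^R)$, where $F$ is the corresponding constant.*

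**Theorem 5.** *Fix a $\mathrm{Beta}(\alpha,\beta)$ crowd with $\alpha>\beta$, and let $\gamma>0$. For every small enough $\rho$, and every large enough fixed $R_0$, the exponent under US is at least $(1-\gamma)G_{fast}$ for Fast SBIC and at least $(1-\gamma)G_{sorted}$ for Session SBIC.*

Together, these results separate one pass from convergence. Under UNI, Session SBIC has a strictly better exponent than every reweighting rule, for every $L\ge2$. So does Fast SBIC whenever $\lfloor(L-1)^2/4\rfloor\le\alpha\beta$, since Theorem 2 gives $F_{fast}<F_{maj}$.

The ratio between the exponents is unbounded. For fixed $2\le L\le1+2\beta$, let $\alpha$ decrease to $\beta$. Then $F_{iso}=F_{maj}$ tends to $1$, whereas $F_{fast}$ stays bounded away from $1$.

## 5 Numerical analysis

We evaluate our formulas on the $\mathrm{Beta}(4,3)$ crowd used in the simulations of Manino et al. (2019).

**Offline setting.** Since $\alpha\beta=12$, no reweighting rule improves on the exponent of MAJ for $L\le8$. The exponents under UNI are the following.

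| $L$ | MAJ | Best reweighting rule | Fast SBIC | Session SBIC (optimal) |
|---|---|---|---|---|
| 2 | 0.0103 | 0.0103 | 0.0143 | 0.0183 |
| 5 | 0.0103 | 0.0103 | 0.0235 | 0.0343 |
| 8 | 0.0103 | 0.0103 | 0.0300 | 0.0439 |
| 10 | 0.0103 | 0.0117 | 0.0335 | 0.0485 |

Their simulations use $L=10$. There, the best reweighting rule asymptotically needs about $2.9$ times as many labels as Fast SBIC, and $4.1$ times as many as Session SBIC. These figures concern small target errors. At moderate $R$, EM may still be considerably better than MAJ.

**Online setting.** For AMF with the correct prior, $D(w)<0$ for $2\le L\le7$. At these workloads AMF has an error floor under US, while both streaming rules converge exponentially. The drift is positive at $L=8$ and $L=10$, so Theorem 3 does not account for the plateau that Manino et al. observe under US at $L=10$.

## 6 Conclusions

We determined the exact limits of EM, mean-field inference and related rules when workers provide few labels. Letting a label influence its own weight always costs exponent. It can remove the whole advantage over majority voting, and online it can destroy consistency. One streaming pass that leaves the label out avoids these failures.

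Our negative results concern bounded weights that are not rescaled with $R$, a start from majority voting, and randomly split pools. Unsmoothed maximum-likelihood weights, spectral initialisations and full confusion matrices are natural next cases.

## Appendix A - proofs

The successive records of a task are independent with law $\nu$ under any batch policy, because each worker is new when her tasks are chosen. When convenient, we extend them to an infinite independent sequence. For a given task, $S_0(n)$ and $S_\pm^w(n)$ denote the sums of $e$ and $\xi_\pm^w$ over its first $n$ records. "With high probability" refers to $M\to\infty$.

We use Sanov's theorem in the following form (Dembo and Zeitouni, 1998). The empirical distribution of $n$ records lies in a given neighbourhood of $\lambda$ with probability at least $\exp(-n\,\mathrm{KL}(\lambda\|\nu)-o(n))$. It lies in a closed set $\Lambda$ with probability at most $\exp(-n\min_{\lambda\in\Lambda}\mathrm{KL}(\lambda\|\nu)+o(n))$.

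### A.1 Errors do not spread

The first lemma is in the spirit of the expansion arguments of Sipser and Spielman (1996) and Alon and Kahale (1997). We need a version that is valid for adaptive policies, with a super-exponentially small bound.

Fix $\delta\in(0,1)$ and a set $\mathcal B$ of finite sequences of records. A sequence is *irregular* if one of its prefixes lies in $\mathcal B$. Let $B$ be the set of tasks whose sequence is irregular when data collection ends.

Task $i$ is *exposed* to a set $S$ if, for some $n$ with $R_0\le n\le|N_i|$, at least $\delta n$ of its first $n$ workers also label a task in $S\setminus\{i\}$. Let $C$ be the smallest set that contains every task exposed to $B\cup C$.

**Lemma 1.** *Fix $\rho$, $\delta$ and $c_1>0$. There is $c_2>0$ such that the following holds for all large $R_0$. Suppose that an infinite independent sequence of records is irregular with probability at most $\varepsilon=\exp(-c_1R_0)$. Then, for every batch policy and every budget, with high probability*

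$$|B|\le2\varepsilon M\qquad\text{and}\qquad|C|\le\exp(-c_2R_0^2)M.$$

*Proof.* At any time, let $\phi_i$ be the probability that the current sequence of task $i$, continued with independent records, is irregular. Each $\phi_i$ is a martingale. The sum $\sum_i\phi_i$ starts at no more than $\varepsilon M$. It changes $O(M)$ times, by at most $L$ each time.

Let $\mathcal G$ be the event that this sum never exceeds $2\varepsilon M$. By Kolmogorov's inequality, $\mathcal G$ holds with high probability. On $\mathcal G$ we have $|B|\le2\varepsilon M$, since the final value of $\phi_i$ is $1$ for $i\in B$.

Set

$$\eta=\frac{10\,\varepsilon^{1/L}}{\rho},\qquad\kappa=L\eta^{\delta/L},\qquad m=\lceil12\kappa^{R_0}M\rceil.$$

For large $R_0$ we have $\eta<1$ and $\kappa\le\exp(-c_1\delta R_0/(2L^2))\le1/2$. Hence, for large $M$, we have $m\le\exp(-c_2R_0^2)M$ for a suitable $c_2>0$. We also have $m\le\varepsilon M$ and $Lm\le\rho M/2$.

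A *certificate* consists of a set $S$ of $m$ tasks and a word $v_i$ for each $i\in S$. The word has letters in $\{0,\dots,L-1\}$ and length $n_i\ge R_0$, and at least $\delta n_i$ of its letters are nonzero. The certificate is *valid* if, whenever $v_i(n)=\ell\neq0$, the $n$-th worker of task $i$ exists and the $\ell$-th of her other tasks lies in $B\cup S$.

The set $C$ can be built one task at a time, each exposed to $B$ together with the earlier tasks. So if $|C|\ge m$, its first $m$ tasks give a valid certificate.

Fix a certificate with $|v|$ nonzero letters in total. We claim that

$$\mathbb P(\mathcal G\text{ holds and the certificate is valid})\le\eta^{|v|/L}.\tag{3}$$

In each round, mark a pooled task $i\in S$ if the letter of its next label is nonzero. While some marked task has an unrevealed tuple, take the first such task and reveal its tuple. Start with the companion named by the letter, which we call the *witness*. Given the past, the witness is uniform over at least $\rho M-Lm\ge\rho M/2$ tasks. Then reveal the remaining tuples, and let the workers answer one at a time.

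Let $N$ be the number of witnesses drawn so far, and let $V$ be the set of those outside $S$. Define

$$Y=\eta^{-N}\prod_{i\in V}\phi_i^{1/L},$$

but set $Y=0$ forever once $|V|$ or $\sum_i\phi_i$ exceeds $2\varepsilon M$.

This process is a supermartingale. When a worker answers, at most $L$ factors change, and Hölder's inequality shows that the expectation does not increase. When a witness is drawn, $Y$ is multiplied on average by at most

$$\frac1\eta\cdot\frac{m+|V|+\sum_i\phi_i^{1/L}}{\rho M/2}\le\frac1\eta\cdot\frac{3\varepsilon+(2\varepsilon)^{1/L}}{\rho/2}\le1,$$

where we used Jensen's inequality.

Now suppose that $\mathcal G$ holds and the certificate is valid. Then $V\subseteq B$, so $Y$ is never set to zero and all the factors $\phi_i$ end at $1$. Each tuple accounts for at most $L$ nonzero letters, so $N\ge|v|/L$. Thus $Y$ ends at no less than $\eta^{-|v|/L}$. Since it starts at $1$, Markov's inequality gives (3).

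Summing (3) over all certificates,

$$\mathbb P(\mathcal G,\ |C|\ge m)\le\binom Mm\Big(\sum_{n\ge R_0}L^n\eta^{\delta n/L}\Big)^m\le\Big(\frac{3M}{m}\cdot2\kappa^{R_0}\Big)^m\le2^{-m}\to0.\qquad\square$$

**Lemma 2.** *Fix a reweighting rule, $\rho$ and $\gamma>0$. There are $K,c_2>0$ such that the following holds for all large $R_0$, every batch policy and every budget. There is a random set $C$, with $|C|\le\exp(-c_2R_0^2)M$ with high probability, such that every update of a task $i\notin C$ satisfies:*

1. *$S_-^w(n)-\gamma n\le Z'\le S_+^w(n)+\gamma n$;*
2. *if $Z\ge K$, then $Z'\ge S_+^w(n)-\gamma n$;*
3. *if $Z\le-K$, then $Z'\le S_-^w(n)+\gamma n$.*

*Here $w$ is the weight function used, $n$ is the current number of labels on $i$, and $Z,Z'$ are the old and new values of $Z_i$. The offline setting is the case $R_0=R$.*

*Proof.* By compactness, the functions in $\mathcal W$ are equicontinuous and bounded by some $w_{max}$, and $d=\min_{w\in\mathcal W}\mathbb E_\nu\xi_+^w$ is positive. We may assume $\gamma\le d/4$. Choose $K>0$ so that

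$$|w(s)-w(s')|\le\gamma/2\qquad\text{whenever }w\in\mathcal W\text{ and }|s-s'|\le L(1-g(K)).$$

Set $\delta=\gamma/(4w_{max})$. Let $\mathcal B$ contain the sequences of length $R_0$ with $c_0S_0(R_0)<K$. Let it also contain those of length $n\ge R_0$ with $S_+^w(n)<dn/2$ for some $w\in\mathcal W$.

For large $R_0$, each of these conditions forces the empirical distribution a fixed distance away from $\nu$. Hoeffding's inequality and a sum over $n$ therefore give the hypothesis of Lemma 1. Take $B$ and $C$ from that lemma.

We show by induction on the steps that every task outside $B\cup C$ has $Z_i\ge K$ at all times. This holds initially by the choice of $\mathcal B$. Assume that it holds so far, and update a task $i\notin C$.

Fewer than $\delta n$ of its workers label another task in $B\cup C$. Take any of the remaining workers, with record $(e,k)$. Her score is within $L(1-g(K))$ of $k+g(eZ)$, and by monotonicity

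$$\xi_-^w(e,k)\le e\,w\big(k+g(eZ)\big)\le\xi_+^w(e,k).$$

If $Z\ge K$, her score is within the same distance of $k+\mathbb I\{e=+1\}$, which gives the contribution $\xi_+^w$. If $Z\le-K$, it is within that distance of $k+\mathbb I\{e=-1\}$, which gives $\xi_-^w$.

In each case the total error over all $n$ workers is at most $\gamma n/2+2w_{max}\delta n=\gamma n$. This proves properties 1 to 3. If also $i\notin B$, property 2 gives $Z'\ge dn/2-\gamma n\ge dR_0/4\ge K$, which completes the induction. $\square$

### A.2 Reweighting rules

**Lemma 3.** *The minimiser $w^*$ exists and is admissible. There is a distribution $\lambda^*$ on records such that*

$$\mathrm{KL}(\lambda^*\|\nu)=-\log F_{iso},\qquad\mathbb E_{\lambda^*}e=0,\qquad\mathbb E_{\lambda^*}\xi_-^w\le0\ \text{ for every nondecreasing }w.$$

*Proof.* On a sublevel set of $Q$, the term with $a_0$ bounds $w(0)$ from below and the term with $b_{L-1}$ bounds $w(L)$ from above. So a nondecreasing minimiser exists, and it is unique by strict convexity. Constant functions give $F_{iso}\le F_{maj}<1$.

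Let $\lambda^*=\nu\exp(-\xi_-^{w^*})/F_{iso}$. Since $\xi_-^w$ is linear in $w$, the derivative of $Q(w^*+tw)$ at $t=0$ is $-F_{iso}\,\mathbb E_{\lambda^*}\xi_-^w$. This is nonnegative for every nondecreasing $w$. It vanishes for $w=1$ and $w=w^*$, because in those cases small negative $t$ is also feasible. The first equality gives $\mathbb E_{\lambda^*}e=0$, and the second gives the value of the divergence.

By Jensen's inequality, $\mathbb E_\nu\xi_+^{w^*}\ge\mathbb E_\nu\xi_-^{w^*}\ge-\log F_{iso}>0$. Finally, suppose that $w^*(L)\le0$. Then $w^*\le0$ everywhere, so $F_{iso}\,\mathbb E_{\lambda^*}e\ge\sum_ka_k-\sum_kb_k>0$, a contradiction. $\square$

For a distribution $\lambda$ and $t\in(0,1)$, let $\lambda_t$ be the mixture that gives weight $1-t$ to $\lambda$ and weight $t$ to the record $(-1,L-1)$. On that record, $\xi_-^w=-w(L)$ and $\xi_+^w=-w(L-1)$.

**Proof of Theorem 1.** (a) Let $d_t=\frac t2\min_{w\in\mathcal W}w(L)>0$. By Lemma 3, $\mathbb E_{\lambda_t^*}e=-t$ and $\mathbb E_{\lambda_t^*}\xi_-^w\le-2d_t$ for all $w\in\mathcal W$. By Sanov's theorem, the event

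$$S_0(R_0)\le-tR_0/2\qquad\text{and}\qquad S_-^w(R_0)\le-d_tR_0\ \text{ for all }w\in\mathcal W\tag{4}$$

has probability at least $\exp(-R_0\mathrm{KL}(\lambda_t^*\|\nu)-o(R_0))$.

Apply Lemma 2 with $R_0=R$ and $\gamma=d_t/2$. For large $R$, a task outside $C$ that satisfies (4) starts at $Z_i\le-K$. By property 3, every update leaves it at $Z_i\le-\gamma R\le-K$. Hence

$$P^-(R)\ge\exp\big(-R\,\mathrm{KL}(\lambda_t^*\|\nu)-o(R)\big)-\exp(-c_2R^2).$$

Letting $t\to0$ proves (a).

(b) By property 1, a task outside $C$ can end with $Z_i\le0$ only if $S_-^{w^*}(R)\le\gamma R$. By Markov's inequality, this has probability at most $\exp(\gamma R)F_{iso}^R$. Let $\gamma\to0$ and combine with (a).

(c) Take $i\notin C$ and $R$ large. If $S_-^w(R)>2\gamma R$, every update makes $Z_i$ positive. If $c_0S_0(R)\ge K$ and $S_+^w(R)>2\gamma R$, then $Z_i\ge K$ throughout.

An error therefore requires either $S_+^w(R)\le2\gamma R$, or both $S_0(R)\le2\gamma R$ and $S_-^w(R)\le2\gamma R$. These conditions define closed sets of empirical distributions, which decrease to the set in the theorem as $\gamma\to0$. By Sanov's theorem and compactness, the exponent is at least $E(w)$.

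Conversely, let $\lambda$ attain the minimum. If $\mathbb E_\lambda\xi_+^w\le0$, then $\mathbb E_{\lambda_t}\xi_+^w<0$. For small $\gamma$, property 1 shows that a task outside $C$ with empirical distribution near $\lambda_t$ is wrong after any update. In the other case, the argument of (a) applies with $\lambda$ in place of $\lambda^*$. Sanov's theorem and $t\to0$ finish the proof. $\square$

**Proof of Theorem 2.** For nondecreasing $w$, the inequality of arithmetic and geometric means gives

$$Q(w)\ge2\sum_k\sqrt{a_kb_k}\,\exp\Big(\frac{w(k+1)-w(k)}2\Big)\ge F_{sorted}.$$

Equality would require $w$ to be constant and $a_k/b_k$ not to depend on $k$. This is impossible, because

$$\mathbb E_\nu[k\mid e=+1]-\mathbb E_\nu[k\mid e=-1]=\frac{(L-1)\mathrm{Var}(p)}{\bar p(1-\bar p)}>0.$$

The minimum is attained, so $F_{iso}>F_{sorted}$.

The best constant function is $w_0=\frac12\log(\bar p/(1-\bar p))$, with $Q(w_0)=F_{maj}$. Every nondecreasing sequence is a constant plus a nonnegative combination of the steps $\mathbb I\{s\ge t\}$, for $1\le t\le L$. By convexity, $w_0$ is the minimiser if and only if the derivative of $Q$ at $w_0$ along each step is nonnegative. That derivative is

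$$\sqrt{\bar p(1-\bar p)}\,\Big[\nu(k\ge t-1\mid e=-1)-\nu(k\ge t\mid e=+1)\Big].$$

It is nonnegative for $t=1$ and $t=L$. This proves (2) and settles $L=2$.

For a Beta crowd, let $\pi_k=a_k+b_k$ and $A=\alpha+\beta+L-1$. Then

$$Aa_k=(\alpha+k)\pi_k,\qquad Ab_k=(\beta+L-1-k)\pi_k.$$

Set $T_k=k(\beta+L-1-k)\pi_k$ for $k\le L-1$, and $T_L=0$. The recurrence for beta-binomial probabilities reads $T_{k+1}=(L-1-k)(\alpha+k)\pi_k$. It follows that $T_k-T_{k+1}=A(\beta a_k-\alpha b_k)$. Summing over $k\ge t$,

$$A\Big(\beta\sum_{k\ge t}a_k-\alpha\sum_{k\ge t-1}b_k\Big)=T_t-\alpha(\beta+L-t)\pi_{t-1}=\pi_{t-1}\big[(t-1)(L-t)-\alpha\beta\big].$$

Condition (2) says that the left-hand side is nonpositive for every $t$. The maximum of $(t-1)(L-t)$ is $\lfloor(L-1)^2/4\rfloor$. $\square$

**Proof of Theorem 3.** (a) Fix $t$, and choose $\gamma>0$ with $4\gamma\le d_t$ and $D(w)\le-4\gamma$ for all $w\in\mathcal W$. Consider

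$$U=\sup_{w\in\mathcal W}\ \sup_{n\ge R_0}\Big[S_-^w(n)-S_-^w(R_0)+2\gamma(n-R_0)\Big].$$

The law of $U$ does not depend on $R_0$, and $U$ is independent of the first $R_0$ records. It is finite almost surely, by the strong law for the empirical distribution of the records. Hence $\mathbb P(U\le2\gamma R_0)\ge1/2$ for large $R_0$.

If both (4) and $U\le2\gamma R_0$ hold, then $S_-^w(n)\le-2\gamma n$ for all $n\ge R_0$ and all $w\in\mathcal W$. Such a task starts at $Z_i\le-K$. If it lies outside $C$, property 3 keeps it there forever. Therefore, for every policy and budget,

$$P^-(R)\ge\tfrac12\exp\big(-R_0\mathrm{KL}(\lambda_t^*\|\nu)-o(R_0)\big)-\exp(-c_2R_0^2).$$

Since $t$ is arbitrary, (a) follows.

(b) Take $\gamma<\min_{w\in\mathcal W}D(w)$, and use the notation in the proofs of Lemmas 1 and 2 with $\rho=1$. With high probability $|B\cup C|\le3\varepsilon M$, and all other tasks keep $Z_i\ge K$.

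Call a task *late* if at least $\delta R$ of its $R$ workers label another task in $B\cup C$. The computation in Lemma 2 shows that a task which is not late ends with $Z_i\ge S_-^w(R)-\gamma R$, where $w$ is the last weight function used. By the law of large numbers, this is positive for all $w\in\mathcal W$ with probability tending to $1$ as $R\to\infty$.

It remains to count the late tasks. Fix a set $B'$ with $|B'|\le3\varepsilon M$, and a set $S$ of $m'=\lceil M/\sqrt R\rceil$ tasks. Consider certificates on $S$ with words of length $R$, where now the named companions must lie in $B'$.

For large $R$, each witness lies in $B'$ with conditional probability at most $6\varepsilon\le\eta$. So some certificate is valid with probability at most $(L^R\eta^{\delta R/L})^{m'}\le2^{-\sqrt RM}$. A union bound over at most $4^M$ pairs $(B',S)$ shows that, with high probability, fewer than $m'$ tasks are late. $\square$

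### A.3 Streaming rules

**Proof of Theorem 4.** We use density evolution (Richardson and Urbanke, 2008). For a fixed number of rounds, the value of a task depends on a bounded number of workers. With probability $1-O(1/M)$ these form a tree, and the trees of two given tasks are disjoint.

So the law of $Z_i$ after $r$ rounds converges in total variation to that of a variable $Z^{(r)}$, where

$$Z^{(0)}=0,\qquad Z^{(r+1)}=Z^{(r)}+\zeta_r,$$

and the increments are independent. To generate $\zeta_r$, take $h$ uniform on $\{0,\dots,L-1\}$ for Fast SBIC, and $h=L-1$ for Session SBIC. Draw $p$, and draw signs $e,e_1,\dots,e_h$ that equal $+1$ independently with probability $p$. Let $u_\ell=e_\ell Z_\ell$, where the $Z_\ell$ are independent copies of $Z^{(r)}$. Then

$$\zeta_r=e\,W_h(s_h(u)).$$

For Session SBIC, $s_h(u)=\sum_\ell\mathrm{sig}(u_\ell)$. For Fast SBIC, the earlier tasks have already received this worker's labels, so

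$$s_0=0,\qquad s_{\ell+1}=s_\ell+\mathrm{sig}\big(u_{\ell+1}+W_\ell(s_\ell)\big).$$

In both cases, $s_h(u)$ is nondecreasing in each coordinate. With $c_3=\log((\alpha+L)/(\beta+L))>0$, we also have

$$s_h(u)+s_h(-u)\ge h\qquad\text{and}\qquad W_h(s_h(u))+W_h(s_h(-u))\ge2c_3.\tag{5}$$

The first inequality implies the second, since $W_h$ is increasing and $W_h(s)+W_h(h-s)\ge2c_3$. For Session SBIC the first is an equality. For Fast SBIC it follows by induction on $h$, since $\mathrm{sig}(a)+\mathrm{sig}(b)\ge1$ whenever $a+b\ge0$.

Call a bounded variable $X$ *skewed* if it stochastically dominates $-X$. Equivalently, $\mathbb Ef(X)\ge0$ for every odd nondecreasing $f$. Sums of independent skewed variables are skewed, and so is $Z^{(0)}$. We claim that if $Z^{(r)}$ is skewed, then $\zeta_r$ is skewed and $\mathbb E\zeta_r\ge c_3(2\bar p-1)$.

Fix $h$ and such an $f$, and let $\chi(p)=\mathbb E[f(W_h(s_h(u)))\mid p]$. Given $p$, the $u_\ell$ are independent and stochastically increasing in $p$. So $\chi$ is nondecreasing.

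Replacing $p$ by $1-p$ replaces $u$ by $-u$ in law. Thus (5) gives $\chi(p)+\chi(1-p)\ge0$, and this sum is at least $2c_3$ when $f$ is the identity. For $p>1/2$ it follows that $\chi(p)\ge0$, and that $\chi(p)\ge c_3$ for the identity.

The Beta density $\pi$ satisfies $\pi(p)\ge\pi(1-p)$ for $p>1/2$. Hence

$$\mathbb E[f(\zeta_r)\mid h]=\int_0^1(2p-1)\chi(p)\pi(p)\,dp\ge\int_{1/2}^1(2p-1)\big(\pi(p)-\pi(1-p)\big)\chi(p)\,dp,$$

which proves the claim.

The increments are bounded and their means are bounded below. By Hoeffding's inequality, $\mathbb P(Z^{(r)}\le cr)\le\exp(-cr)$ for some $c>0$. So each sigmoid term in $s_h$ converges exponentially fast in mean to $\mathbb I\{e_\ell=+1\}$. Consequently $\mathbb E|\zeta_r-\zeta_\infty|$ decays exponentially, where

$$\zeta_\infty=e\,W_h(k),\qquad k=|\{\ell:e_\ell=+1\}|.$$

Since $\mathbb P(e=+1\mid h,k)=(\alpha+k)/(\alpha+\beta+h)$, the function $\Gamma(\theta)=\mathbb E\exp(-\theta\zeta_\infty)$ satisfies $\Gamma(\theta)=\Gamma(1-\theta)$. Its minimum is $\Gamma(1/2)=F$, and $\mathbb E\zeta_\infty=G$, where $F$ and $G$ are the constants of the variant in question.

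Exponential convergence shows that, for each real $\theta$, the ratio $\mathbb E\exp(-\theta Z^{(R)})/\Gamma(\theta)^R$ has a finite positive limit. Markov's inequality at $\theta=1/2$ gives $P^+(R)=O(F^R)$. Since $\zeta_\infty$ takes both signs, the Gärtner-Ellis theorem gives the matching lower bound on $P^-(R)$. $\square$

**Proof of Theorem 5.** Fix $\theta\in(0,1)$ and $\tau\in(0,1/4)$. By strict convexity, $\Gamma(\theta)=1-2c_4$ for some $c_4>0$. Let $W_{max}$ bound the absolute value of the increments.

Call a round *clean* if at most a fraction $\sigma$ of its pool has $Z_i<K$. The companions of a pooled task are drawn uniformly from the rest of the pool. So we can choose $K$ large and $\sigma$ small such that, in a clean round and for large $M$, the increment $\zeta$ of each pooled task satisfies

$$\mathbb E[\zeta\mid\text{past}]\ge(1-\tau)G,\qquad\mathbb E[\exp(-\theta\zeta)\mid\text{past}]\le1-c_4.\tag{6}$$

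*All rounds after the warm-up are clean.* Let $\Psi=M^{-1}\sum_i\exp(-\theta Z_i)$. A round is clean whenever $\Psi\le\Psi_0:=\sigma\rho\exp(-\theta K)$ at its start. After the warm-up, $\Psi$ converges in probability to $\mathbb E\exp(-\theta Z^{(R_0)})$, which is below $\Psi_0/2$ for large $R_0$. Likewise, the average of the $Z_i$ converges to a positive number.

By (6), a clean round does not increase $\Psi$ in expectation. It also raises the average of the $Z_i$ by at least $(1-\tau)G\rho$ in expectation. Both averages have conditional variance $O(1/M)$, since their terms are bounded and the tuples of two tasks are within $O(1/M)$ of independent in total variation.

Let $r$ be the number of rounds after the warm-up, so that $R=R_0+\rho r$. With high probability, all of them are clean, and the average of the $Z_i$ after the $t$-th is at least $(1-2\tau)G\rho t$.

*The sampling threshold rises.* Let $\ell_t$ be the smallest $|Z_i|$ outside the $t$-th of these pools. Tasks outside the pool do not change, so $\ell_t$ is nondecreasing. Tasks in the pool have $|Z_i|\le\ell_t$. By induction, after round $t$ every task satisfies

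$$|Z_i|\le\max\{R_0W_{max},\ \ell_t+W_{max}\}.$$

Compare this with the lower bound on the average. For large $r$, with high probability,

$$\ell_t\ge H:=(1-4\tau)G\rho r\qquad\text{for all }t\ge(1-\tau)r.$$

*Errors are rare.* Fix a task $i$. After the warm-up, multiply $\exp(-\theta Z_i)$ by the indicator that all subsequent rounds so far were clean. By (6) this is a supermartingale, and its initial mean is at most $1$. On the events above, a final value $Z_i\le0$ requires one of three things.

1. The task is pooled in each of the last $\lfloor\tau r\rfloor$ rounds. By (6) and Markov's inequality, this and an error occur together with probability at most $(1-c_4)^{\lfloor\tau r\rfloor}$.
2. At some time $Z_i\le-H$. By the maximal inequality, this has probability at most $\exp(-\theta H)$.
3. At some time $Z_i\ge H$, and later $Z_i\le0$. By optional stopping, this also has probability at most $\exp(-\theta H)$.

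The exponent is therefore at least $\min\{\theta(1-4\tau)G,\ c_4\tau/\rho\}$. Choose $\theta$ and $\tau$ with $\theta(1-4\tau)\ge1-\gamma$, and then take $\rho\le c_4\tau/G$ with $\rho<1$. $\square$
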